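# Complete Causal Identification from Unfinished Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete algorithms for identifying causal effects from data start from a partial ancestral graph (PAG), and learning a PAG can take exponentially many conditional independence tests. We show that discovery can be stopped at any point, allowing for latent confounding and selection bias. Given the outcomes of an arbitrary set of tests, our polynomial-time algorithm makes some further tests. It then returns an identifying formula if and only if the tests made so far identify the effect. In particular, it identifies every effect that any sound method could identify from the original tests. For $n$ variables and a bounded number of treatments, $O(n^4)$ further tests suffice, however many were given. Without further tests the problem is coNP-hard. We also show that certifying a joint effect can require exponentially many tests in the number of treatments, so a PAG that fits all available tests can give a wrong formula.

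## 1 Introduction

When the causal graph is known, the ID algorithm decides whether a causal effect is determined by the observational distribution [22, 18, 8]. When it is unknown, the FCI algorithm learns a PAG from conditional independence tests [20, 23], and identification can start from there. Jaber, Zhang and Bareinboim [10] gave a complete algorithm for this second step. Chen and Mooij [3] gave one, sIDP, that allows selection bias. Recent work on counterfactuals and transportability also starts from the Markov equivalence class [26, 27].

Much of the effort spent on learning the PAG is irrelevant to a given effect. Chen and Mooij therefore propose to stop discovery early [3, Section 5]. An interrupted run leaves only a list of test outcomes, and the graphs that fit this list can belong to many equivalence classes.

**Question 1.1.** Is there an efficient, sound and complete identification method that can start from the outcomes of an arbitrary set of tests?

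Earlier work addresses parts of this question. Anytime versions of FCI [19, 15] and RFCI [6] give correct edge marks from fewer tests. Related results cover restricted conditioning sets [11, 12] and sparse graphs [5]. Local rules certify particular adjustment sets [7]. Hyttinen, Eberhardt and Järvisalo [9] accept arbitrary constraints, but search through the compatible graphs with a constraint solver.

Closest to our discovery step is the work of Shiragur, Zhang and Uhler [17]. They use polynomially many tests to grow ancestral sets and learn a coarse summary of a DAG without latent variables. We also borrow three ideas: inferring ancestry from minimal independences [20, 4], checking unshielded triples [6], and building a graph from an order by pairwise tests [16, 2].

This paper answers Question 1.1. The problem is coNP-hard if the method may only read the given outcomes, and is solvable in polynomial time if it may choose further tests.

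### 1.1 Idea behind our approach

Every observed independence can be extended, by further tests, to one whose variables form an ancestral set. The ancestral sets found in this way partition the variables into partially ordered blocks. We build a graph on these blocks. Whenever it fails to explain a test, we obtain another ancestral set, and this can happen fewer than $n^2$ times. We end with a graph that fits every test.

Running sIDP on the PAG of this graph would be unsound.

**Example 1.2.** Let $a,a'$ be independent parents of three treatments $h,x,t$, with $h\to x\to t$ and $h\to t$. Let all three treatments be parents of $y$. The PAG identifies their joint effect as $p(y\mid h,x,t)$.

Now delete $a\to x$ and $a'\to x$, and add $x\leftrightarrow y$. The ancestral relations are unchanged, but the effect is no longer identifiable. A test can distinguish the two graphs only if it conditions on $h$ and not on $t$. With $k$ treatments there are $2^{k-1}-1$ such alternatives, and each needs its own test.

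We find a list of tests that excludes this kind of confounding. We also show that if the list is much longer than the list of tests already made, then the effect is not yet identified. The remaining uncertainty about the graph does not affect the formula. We prove this by a Möbius expansion of the logarithms of the C-factors.

### 1.2 Overview of the main results

Call a set of tests with their outcomes a *record*.

1. Any record can be enlarged by $O(n^4)$ tests so that a maximal ancestral graph (MAG) fitting all of it is found in polynomial time (Theorem 2.6).
2. A polynomial-time algorithm is sound and complete for identification from the record it ends with (Theorem 3.3). It can monitor any discovery procedure, and stops no later than the first moment at which that procedure's tests identify the effect (Corollary 3.4).
3. Any method needs $2^{\kappa-1}-1$ tests, where $\kappa$ is a clique size among the treatments (Theorem 3.6).
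4. Without further tests, deciding identifiability is coNP-hard, even for one treatment (Theorem 3.7).

For the record of all tests, the second result gives a new proof of complete identification from a Markov equivalence class under selection bias.

### 1.3 Outline

Section 2 shows how to complete a record. Section 3 presents the identification algorithm and the lower bounds, and Section 4 discusses limitations. Appendix A collects background. Appendices B and C contain the proofs.

## 2 Records and block graphs

### 2.1 Basic framework

An *sADMG* $\mathfrak A$ is an acyclic directed mixed graph on $n$ observed nodes $V$ and a set $\mathcal S$ of selection nodes. We write $a\perp b\mid Z$ if $a$ and $b$ are $m$-separated given $Z\cup\mathcal S$. Since $\mathcal S$ is always conditioned on, we delete all edges out of $\mathcal S$.

**Definition 2.1 (Models).** A *model* of $\mathfrak A$ has independent latent variables $U$, each acting on a set of nodes that are pairwise joined by bidirected edges. Given its parents and latent variables, each $v\in V$ has a density $k_v$ with respect to a $\sigma$-finite measure, and each $s\in\mathcal S$ has an acceptance probability $k_s$. For $T\subseteq V$, define the following function of the configuration $\xi=\xi_V$:
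$$Q[T]=\mathbb E_U\prod_{v\in T\cup\mathcal S}k_v .$$
We assume $Q[V]>0$, which implies $Q[T]>0$ for all $T$. The observed density is $p\propto Q[V]$. For disjoint $X,Y\subseteq V$, the *effect* of $X$ on $Y$ is
$$p(\xi_Y\,\|\,\mathsf{do}(\xi_X))\propto\int Q[V\setminus X]\,d\xi_{V\setminus(X\cup Y)} .$$

This is the interventional kernel given selection that is studied in [3]. Identities between densities are understood almost everywhere.

**Definition 2.2 (Records).** A *test* $(a,b\mid Z)$ reports whether $a\perp b\mid Z$ in the true graph. A *record* $\mathcal R$ is a set of tests with their outcomes. A graph *agrees* with $\mathcal R$ if it gives these outcomes. The record *identifies* an effect if any two models of agreeing graphs with the same observed distribution have the same effect.

Every test made by our algorithms is added to the record.

**Definition 2.3 (Closed sets, clusters and moral graphs).**

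1. A set $A\subseteq V$ is *closed* if it contains all observed ancestors of $A\cup\mathcal S$. We write $\langle W\rangle$ for the smallest closed set containing $W$.
2. A *selection group* is a connected component of the bidirected edges within $\mathcal S$.
3. Write $u\frown v$ if $u,v\in V$ are joined by a bidirected path whose interior lies in $\mathcal S$. A *cluster* is a nonempty $\frown$-connected subset of $V$.
4. The *family* $\mathsf{fa}(\Delta)$ of a cluster consists of $\Delta$, its parents, and the parents of every selection group with a bidirected edge to $\Delta$.
5. For closed $A$, the *moral graph* $m(A)$ joins two nodes of $A$ if they lie in the family of a cluster $\Delta\subseteq A$, or are parents of the same selection group.

### 2.2 Completing a record

Given $a\perp b\mid Z$, we use two procedures. Each makes at most $n^2$ tests.

- $\mathsf{Shrink}(a,b,Z)$ deletes single nodes from $Z$, keeping $a$ and $b$ separated, until no node can be deleted.
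- $\mathsf{Span}(a,b,Z)$ starts with $A_1=\{a\}$ and $A_2=\{b\}$ and visits each other node outside $Z$ once. It puts the node in $A_1$ if $Z$ separates it from every node of $A_2$. Failing that, it puts the node in $A_2$ if $Z$ separates it from every node of $A_1$. It returns $A_1\cup A_2\cup Z$.

We maintain a family $\mathcal L$ of sets known to be closed, starting from $\{V\}$.

**Definition 2.4 (Block graph).** Write $u\preceq v$ if every member of $\mathcal L$ containing $v$ contains $u$. Let $W^\downarrow$ be the down-set generated by $W$.

The equivalence classes of $\preceq$ are the *blocks*, and $B_v$ is the block of $v$. The *base* is $B_0=\bigcap\mathcal L$. It is either empty or the least block. All other blocks are *upper*.

The *block graph* $\mathfrak H$ joins $a$ and $b$ if
$$a\not\perp b\mid\{a,b\}^\downarrow\setminus\{a,b\}.$$
The edge is $a-b$ if they share a block, $a\to b$ if $a\prec b$, and $a\leftrightarrow b$ if they are incomparable.

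We write $\mathsf{pa}$ for parents in $\mathfrak H$. The set $\mathsf{Ant}(v)$ consists of the nodes that reach $v$ in $\mathfrak H$ along edges $-$ and $\to$, including $v$. We identify a set of blocks with its union. Its *districts* are the connected components of its blocks under bidirected edges.

For a down-set $A$, form $m_{\mathfrak H}(A)$ from the skeleton of $\mathfrak H$ on $A$ by making two kinds of sets complete:

- $\mathsf{pa}(B)$, for each block $B\subseteq A$;
- $K\cup\mathsf{pa}(K)$, for each district $K$ of $A$ with at least two blocks.

We say that $\mathfrak H$ *explains* $a\perp b\mid Z$ if $Z$ separates $a$ from $b$ in $m_{\mathfrak H}((\{a,b\}\cup Z)^\downarrow)$.

**Algorithm 1 (Complete).** Build $\mathfrak H$ and carry out the steps below. Whenever $\preceq$ changes, rebuild $\mathfrak H$ and return to step 1.

1. For each nonadjacent pair $a,b$ not treated before, set $Z_{ab}=\mathsf{Shrink}(a,b,\{a,b\}^\downarrow\setminus\{a,b\})$ and add $\mathsf{Span}(a,b,Z_{ab})$ to $\mathcal L$.
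2. For each $v$, add $B_0\cup\mathsf{Ant}(v)$ to $\mathcal L$.
3. For each upper block $B$ and each parent or spouse $w$ of a node of $B$, add $(B^\downarrow\setminus B)\cup\{v\in B: v\text{ is adjacent to }w\}$ to $\mathcal L$.
4. If the record contains an unexplained independence $a\perp b\mid Z$, add $\mathsf{Span}(a,b,Z)$ to $\mathcal L$.
5. Return $\mathfrak H$.

**Definition 2.5 (Realization).** An order on a block is *perfect* if the earlier neighbours of each node form a clique. A *realization* of $\mathfrak H$ is the sADMG obtained by orienting each upper block along a perfect order and replacing each edge $u-v$ in the base by a new selection node with parents $u,v$.

**Theorem 2.6 (Main result I: completion).** Algorithm 1 makes $O(n^4)$ tests and runs in time polynomial in $n$ and $|\mathcal R|$. Its output has realizations. Each of them is the canonical sADMG of a MAG and agrees with the enlarged record. Every separation in a realization holds in every agreeing graph.

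Each independence that the current realization misses forces a change of $\preceq$. The equivalence class of the true graph is therefore learned exactly from $O(n^4)$ tests and fewer than $n^2$ such counterexamples. This is polynomial exact learning in the sense of Angluin [1].

## 3 Identification algorithm for records

### 3.1 Graphical notions

Fix $X$ and $Y$. Let $D$ be the set of nodes that reach $Y$ in $\mathfrak H$ along edges $-$ and $\to$ without meeting $X$.

As in [24, 3], an edge $x\to v$ is *visible* if there is a path
$$c\ {*}\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_j=x\qquad(j\ge1)$$
on which every $v_i$ is a parent of $v$ and $c$ is not adjacent to $v$.

**Condition A.** No undirected edge joins $X$ to $D$, and every directed edge from $X$ to $D$ is visible.

This is the analogue of amenability [13]. Upper blocks are connected (Lemma B.1), so it implies that $D\setminus B_0$ is a union of blocks.

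Let $K$ be a district of $D\setminus B_0$. Start from $F=V\setminus B_0$. Alternately replace $F$ by the blocks that are ancestors of $K$ within $F$, and by the district of $F$ containing $K$.

**Condition B.** For every such $K$, this process ends at $F=K$.

Along the process we compute functions $q_F$ by the recursion of Tian and Pearl [22], starting from $q_{V\setminus B_0}=p(\xi_V)/p(\xi_{B_0})$. For an ancestral subset $F'$ and a district $F''$ of $F$, put
$$q_{F'}=\int q_F\,d\xi_{F\setminus F'},\qquad q_{F''}=\prod_{i:\,B_i\subseteq F''}\frac{q_{B_1\cup\dots\cup B_i}}{q_{B_1\cup\dots\cup B_{i-1}}},\tag{1}$$
where $B_1,\dots,B_r$ are the blocks of $F$ in topological order. The candidate formula is
$$p(\xi_Y\,\|\,\mathsf{do}(\xi_X))=\int p(\xi_{D\cap B_0})\prod_K q_K\;d\xi_{D\setminus Y}.\tag{2}$$

### 3.2 The algorithm

**Definition 3.1 (Treatment cliques).** A *treatment clique* is a clique of $\mathfrak H$ that lies in a single block and in $X\cap\mathsf{pa}(v)$ for some $v\in D$. Let $\kappa$ be the largest size of a treatment clique.

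**Definition 3.2 (Confounding checks).** The *confounding checks* are the following tests.

- **(T1)** For each ordered pair with $u\leftrightarrow w$, test $(u,w\mid\{u,w\}^\downarrow\setminus(B_u\cup\{w\}))$.
- **(T2)** For each treatment clique $W\,\dot\cup\,\{x\}$ and each $w\to x$, test $(x,w\mid W\cup(x^\downarrow\setminus(B_x\cup\{w\})))$.
- **(T3)** For each treatment clique $W\,\dot\cup\,\{x\}$ and each $w\leftrightarrow x$, test $(x,w\mid W\cup(\{x,w\}^\downarrow\setminus(B_x\cup B_w)))$.

**Algorithm 2 (Identify).**

1. Run Algorithm 1, resuming from its last state.
2. If Condition A or B fails, or if the current record has fewer than $2^{\kappa-1}-1$ tests, return Fail.
3. Make the confounding checks. If any reports independence, go to step 1.
4. Return formula (2).

### 3.3 Soundness and completeness

**Theorem 3.3 (Main result II: soundness and completeness).** Run Algorithm 2 on a record of $N$ tests, and let $\mathcal R'$ be the final record.

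1. **Soundness.** If it returns (2), then (2) holds in every model of every graph agreeing with $\mathcal R'$.
2. **Completeness.** If it returns Fail, then some graph agreeing with $\mathcal R'$ has two finite models with the same observed distribution and different effects.
3. **Cost.** It takes time polynomial in $n$ and $N$. The number of further tests is at most $n^{O(1)}(N+1)$, and is also $O(n^4+|X|2^{|X|}n^3)$.

A graph agreeing with $\mathcal R'$ also agrees with the original record. Hence the algorithm succeeds whenever the original record identifies the effect.

**Corollary 3.4 (Early stopping).** Run any testing strategy, and resume Algorithm 2 after each of its tests. If the first $N$ tests of the strategy identify the effect, a correct formula has been returned by then. The bounds of Theorem 3.3 hold for the total number of further tests.

**Example 3.5.** Let $V=C\cup\{a,x,y\}$. Take a complete DAG on $C$, let every node of $C$ be a parent of $x$ and $y$, and add $a\to x\to y$. From the single outcome $a\perp c$, for any $c\in C$, Algorithm 2 identifies the effect of $x$ on $y$ with $O(n^4)$ tests.

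Determining the PAG requires at least $2^{n-5}$ tests. To see this, fix $c_1,c_2\in C$ and take any $W\subseteq C\setminus\{c_1,c_2\}$. Reorder $C$ to begin with $W,c_1,c_2$, and delete $c_1\to c_2$. This changes the PAG, but changes only the tests $(c_1,c_2\mid W)$ and $(c_1,c_2\mid W\cup\{a\})$.

### 3.4 Lower bounds

**Theorem 3.6 (Main result III: joint effects need many tests).** Let $\mathfrak H$ be an output of Algorithm 1 that satisfies Condition A, with $\kappa\ge2$. Suppose a realization of $\mathfrak H$ agrees with a record of fewer than $2^{\kappa-1}-1$ tests. Then so does a graph in which the effect is not identifiable.

Taking $\mathfrak H$ from the record of all tests gives a lower bound for every sound method, even one that is told which tests to make.

**Theorem 3.7 (Main result IV: further tests are needed).** Deciding whether a record identifies an effect is coNP-hard. This holds for $|X|=|Y|=1$, with conditioning sets of size at most four, and with an agreeing graph supplied as part of the input.

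### 3.5 Tests of bounded order

Algorithm 2 may use large conditioning sets. If these must be avoided, a construction of Spirtes [19] gives an alternative; see also [11, 12].

**Proposition 3.8.** Let $\mathcal Z$ be a family of node sets that contains all subsets of its members. Let $\mathcal R$ consist of all tests with conditioning set in $\mathcal Z$. Join the pairs that $\mathcal R$ does not separate and apply the FCI orientation rules, obtaining $\mathfrak P$. Then $\mathfrak P$ is the PAG of a Markov equivalence class, and $\mathcal R$ identifies exactly the effects identifiable in that class.

So sIDP is sound and complete for such records. A record of $N$ tests with conditioning sets of size at most $k$ extends to one of this form with at most $2^kn^2N$ tests.

## 4 Discussion

Early stopping need not lose any identification that the available tests support. Three limitations should be kept in mind. All test outcomes are assumed correct, and we give no finite-sample guarantee. The output Fail refers to the current record, so later tests may still identify the effect. Finally, we treat unconditional effects in models with densities and without input nodes.

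Two questions remain open. One is whether the factor $2^k$ after Proposition 3.8 can be removed while keeping all conditioning sets of size at most $k$. The other is whether conditional effects can be handled with polynomial overhead.

## Appendix A: Preliminaries

We use four known results.

**(P1) Moralization** [14]. For disjoint $A_1,A_2,Z$, we have $a\perp b\mid Z$ for all $a\in A_1$ and $b\in A_2$ if and only if $Z$ separates $A_1$ from $A_2$ in $m(\langle A_1\cup A_2\cup Z\rangle)$. Since $m(A)$ grows with $A$, separation in the moral graph of any larger closed set is sufficient.

**(P2) Hedges** [18, 8]. Suppose that:

- $K\subsetneq T\subseteq V$ are each connected by bidirected edges;
- every node of $T$ is an ancestor of $K$ within $T$;
- $T$ meets $X$;
- every node of $K$ has a directed path to $Y$ avoiding $X$.

Then two positive finite models have the same observed distribution and different effects. Selection nodes are given constant acceptance probabilities. The case $K=\{v\}$, $T=\{x,v\}$ is a *bow*.

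**(P3) Invisible edges** [3, lemma "Visible edge II" and its proof]. If $x\to v$ is invisible in a MAG, adding $x\leftrightarrow v$ to its canonical sADMG changes no separation.

**(P4) Chordal graphs** [21]. In a connected chordal graph, any clique, listed in any order, begins a perfect order. The resulting orientation has no unshielded colliders. Hence chordless paths from the first node are directed, and the first node is an ancestor of all others. The number of maximal cliques is at most the number of nodes.

**Lemma A.1.** The following hold in every graph agreeing with the tests involved.

1. For closed $A\ni a,b$, we have $a\perp b\mid A\setminus\{a,b\}$ if and only if $a,b$ are nonadjacent in $m(A)$.
2. The set $A=\mathsf{Span}(a,b,Z)$ is closed, and $Z$ separates $a$ from $b$ in $m(A)$.
3. $\mathsf{Shrink}(a,b,Z)\subseteq\langle a,b\rangle$.
4. Call $v$ a *sink* of a closed set $A\ni v$ if it has no child in $A\cup\mathcal S$. Its neighbours in $m(A)$ are $\mathsf{fa}(\Delta)\setminus\{v\}$, where $\Delta$ is the maximal cluster of $A$ containing $v$. Two sinks adjacent in $m(A)$ lie in one cluster of $A$.

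*Proof.* Part 1 follows from (P1), and part 4 from the definitions.

For part 2, (P1) shows that $Z$ separates $A_1$ from $A_2$ in $m(\langle A\rangle)$. A node of $\langle A\rangle\setminus A$ would be separated from one of the two sides, so it would have been added when visited.

For part 3, let $Z'$ be the output. Suppose $c$ is the topologically last node of $Z'\setminus\langle a,b\rangle$. Then $c\notin A'=\langle\{a,b\}\cup (Z'\setminus\{c\})\rangle$. So $Z'\setminus\{c\}$ separates $a$ from $b$ in $m(A')$, and $c$ could have been deleted. ∎

## Appendix B: Proofs for Section 2

Throughout, $\mathfrak A$ is any graph agreeing with the current record. Closed sets, clusters and $m(\cdot)$ refer to $\mathfrak A$.

As long as the members of $\mathcal L$ are closed, so is every down-set containing $B_0$. In particular, $B_0$ contains all observed ancestors of $\mathcal S$. By Lemma A.1(1), $a$ and $b$ are adjacent in $\mathfrak H$ exactly when they are adjacent in $m(\{a,b\}^\downarrow)$. This has two consequences.

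- **(F1)** An edge $u\to v$ of $\mathfrak A$ within $V$ appears in $\mathfrak H$ as $u\to v$ or $u-v$.
- **(F2)** If a cluster $\Delta\subseteq B^\downarrow$ meets the block $B$, then $\mathsf{fa}(\Delta)\subseteq B\cup\mathsf{pa}(B)$, and $\mathsf{fa}(\Delta)\cap B$ is a clique of $\mathfrak H$.

**Lemma B.1.** Every set added to $\mathcal L$ is closed. Whenever step 4 is reached:

- **(H1)** $v^\downarrow=B_0\cup\mathsf{Ant}(v)$ for all $v$, so upper blocks are connected;
- **(H2)** all nodes of an upper block have the same parents and spouses;
- **(H3)** upper blocks are chordal.

*Proof.* Steps 1 and 4 add closed sets by Lemma A.1(2), and step 2 does so by (F1).

Once step 1 is finished, the following holds.

> $(*)$ If $a,b$ are nonadjacent in $\mathfrak H$ and $v\in\{a,b\}^\downarrow\setminus B_0$ is adjacent to both, then $v$ is an ancestor of $a$ or $b$ in $\mathfrak A$.

Indeed, $\{a,b\}^\downarrow\subseteq\mathsf{Span}(a,b,Z_{ab})$, so $Z_{ab}$ separates $a$ from $b$ in $m(\{a,b\}^\downarrow)$. That graph contains the path $a,v,b$. Hence $v\in Z_{ab}\subseteq\langle a,b\rangle$, and $v$ is not an ancestor of $\mathcal S$.

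Suppose a set added in step 3 is not closed. Then $\mathfrak A$ has an edge $u\to v$ within $B$, where $v$ is adjacent to $w$ in $\mathfrak H$ and $u$ is not. By $(*)$, $v$ is an ancestor of $u$ or $w$. The first contradicts acyclicity and the second contradicts $v\not\preceq w$.

When step 4 is reached, the sets in steps 2 and 3 are down-sets. This gives (H1) and (H2). On a chordless cycle of length at least four in an upper block, the node that is topologically last in $\mathfrak A$ would contradict $(*)$. This gives (H3). ∎

The next lemma is related to the invariance of minimal collider paths under Markov equivalence [25]. Here $\mathfrak A$ and $\mathfrak H$ need not be equivalent.

**Lemma B.2 (Heads).** Let $\Delta$ be a cluster. Among the blocks meeting $\Delta$, all maximal ones lie in one district, the *head* $\mathsf{hd}(\Delta)$. For each $u\in\Delta$ there are a block $B\subseteq\mathsf{hd}(\Delta)$ and a cluster in $\Delta\cap B^\downarrow$ that contains $u$ and meets $B$. In particular,
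$$\mathsf{fa}(\Delta)\subseteq\mathsf{hd}(\Delta)\cup\mathsf{pa}(\mathsf{hd}(\Delta)).$$

*Proof.* Consider a $\frown$-path whose end blocks $B,B'$ are maximal among its blocks. We claim that they are equal, or are connected by bidirected edges through blocks of the path.

If the path lies in $(B\cup B')^\downarrow$, its ends are adjacent in $\mathfrak H$. Then $B,B'$ are equal or spouses. Otherwise some interior node has a maximal block other than $B,B'$. Split the path there and use induction on its length. This proves the claim and the first assertion.

For the second, take a shortest $\frown$-path in $\Delta$ from $u$ whose last block $B$ lies in $\mathsf{hd}(\Delta)$ and is maximal on the path. If the path left $B^\downarrow$, an earlier node would have another maximal block. By the claim, this block would lie in $\mathsf{hd}(\Delta)$, giving a shorter path. So the path lies in $B^\downarrow$. The last assertion follows from (F2). ∎

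From now on assume (H1)–(H3). Fix a topological order of $\mathfrak A$, and let $t_B$ be the last node of an upper block $B$. It is a sink of every down-set in which $B$ is maximal.

**Lemma B.3.** For each nonempty down-set $A$, we have $m(A)=m_{\mathfrak H}(A)$. If $B$ lies in a district $K$ of $A$ with at least two blocks, then the maximal cluster of $A$ containing $t_B$ has $K\cup\mathsf{pa}(K)$ in its family.

*Proof.* **Step 1: $m(A)\subseteq m_{\mathfrak H}(A)$.** The parents of a selection group form a clique of $\mathfrak H$ in $B_0$. Now let $\Delta\subseteq A$ be a cluster. If its head has at least two blocks, $\mathsf{fa}(\Delta)$ is complete in $m_{\mathfrak H}(A)$ by Lemma B.2. If its head is a single block $B$, then $\Delta\subseteq B^\downarrow$. A pair in $\mathsf{fa}(\Delta)$ that meets $B$ is then an edge of $\mathfrak H$, and any other pair lies in $\mathsf{pa}(B)$.

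**Step 2: the converse.** Edges of $\mathfrak H$ within $A$ lie in $m(A)$, since moral graphs grow with the closed set. Let $\Delta_B$ be the maximal cluster of $A$ containing $t_B$. By (H2) and Lemma A.1(4), applied in $B^\downarrow$, we have $\mathsf{pa}(B)\subseteq\mathsf{fa}(\Delta_B)$.

If $B,B'\subseteq A$ are spouses, the same argument in $(B\cup B')^\downarrow$ gives $B'\subseteq\mathsf{fa}(\Delta_B)$ and $\Delta_B=\Delta_{B'}$. Following the bidirected edges of $K$ proves the second assertion and finishes the converse. ∎

**Lemma B.4.** The separations of any realization are exactly the statements explained by $\mathfrak H$.

*Proof.* In this proof, closed sets and moral graphs refer to the realization. Nonempty down-sets are closed. By (H2) and perfectness, their moral graphs are the graphs $m_{\mathfrak H}$.

Put $A'=\langle\{a,b\}\cup Z\rangle$ and $A=(\{a,b\}\cup Z)^\downarrow$. By (H1) and (H2), $A'$ meets every upper block $B$ of $A$ and contains $\mathsf{pa}(B)$. By (P4), it contains the first node of $B$. Base nodes outside $A'$ are therefore isolated in the moral graph of $A$.

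Add the other nodes of $A\setminus A'$ one at a time, in topological order. Each new node $v$, in a block $B$, is a sink.

- If $B$ has no spouse in $A$, the neighbours of $v$ are $\mathsf{pa}(B)$ and its earlier neighbours in $B$. All lie in the family of the last of those earlier neighbours.
- If $B$ has a spouse in $A$, the neighbours of $v$ lie in the family of the cluster formed by the nodes already present in the district of $B$.

In both cases the neighbours of $v$ already form a clique, and no edge appears between old nodes. So adding $v$ does not change whether $Z$ separates $a$ from $b$. ∎

*Proof of Theorem 2.6.* Suppose step 4 adds a set $A$ that is already a down-set. By Lemmas A.1(2) and B.3, the independence would then have been explained. So each use of step 4 removes a pair from $\preceq$. There are fewer than $n^2$ such changes.

The set $\{a,b\}^\downarrow$ shrinks at most $n$ times, so building $\mathfrak H$ costs $O(n^3)$ tests in total. There are $O(n^2)$ calls to $\mathsf{Shrink}$ and $\mathsf{Span}$. This proves the bounds.

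Realizations exist by (H3) and (P4). By Lemmas B.3 and B.4, their separations hold in every agreeing graph. Hence they agree with all recorded dependences. They agree with all recorded independences because step 4 finds none unexplained.

Finally, orienting the upper blocks of $\mathfrak H$ gives an ancestral graph: spouses are incomparable, and base nodes receive no arrowheads. It is maximal because nonadjacent $a,b$ are nonadjacent in $m(\{a,b\}^\downarrow)=m_{\mathfrak H}(\{a,b\}^\downarrow)$, and so can be separated. ∎

## Appendix C: Proofs for Section 3

### C.1 Soundness

Suppose Algorithm 2 returns (2). Fix an agreeing graph $\mathfrak A$ and a model of it.

**Lemma C.1 (The checks exclude confounding).** Let $x\to v$ in $\mathfrak H$, with $x\in X$ and $v\in D$. No cluster in $v^\downarrow$ contains $x$ and meets $B_v$.

*Proof.* Suppose $\Delta_0$ is such a cluster. The edge is visible, so $B=B_x$ is upper. Let $c$ be the first node of a path witnessing visibility. Since $c$ is a parent or spouse of a parent of $v$, we have $v\not\preceq c$. By (H2), $c$ is adjacent to no node of $B_v$.

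Let $A'$ consist of $B^\downarrow\setminus B$ and the ancestors of $x$ in $\mathfrak A$ that lie in $B$. This set is closed and has $x$ as a sink. Let $\Delta'$ be its maximal cluster containing $x$.

Applying (F2) to $\Delta'\cup\Delta_0$ gives $\mathsf{fa}(\Delta')\subseteq\mathsf{pa}(v)$. Applying it to $\Delta'$ shows that $\mathsf{fa}(\Delta')\cap B=W\,\dot\cup\,\{x\}$ is a clique. Since $B\cap D=\emptyset$, the parents of $v$ in $B$ belong to $X$. So this is a treatment clique.

**Case 1: the witnessing path is $c\to x$.** Then $c\notin\mathsf{fa}(\Delta')$. The conditioning set of check (T2) for $x,c,W$ therefore contains all neighbours of $x$ in $m(A')$. That check would have reported independence.

**Case 2: the path ends with a bidirected edge.** Put $A=\{v,c\}^\downarrow$, which contains the whole path. Let $E$ be a minimal block among the spouses of $B$ in $A$. Let $e$ be its first node in the topological order of $\mathfrak A$. The set
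$$A''=A'\cup(E^\downarrow\setminus E)\cup\{e\}$$
is closed and has $x$ as a sink.

If $\Delta'$ were a maximal cluster of $A''$, check (T3) for $x,e,W$ would have reported independence. So some $u\in A''\setminus B^\downarrow$ is $\frown$-joined to $\Delta'$. Then $u$ is a spouse of $x$ in $\mathfrak H$. By minimality of $E$, we have $u=e$.

Check (T1) for $(e,t_B)$ reported dependence. Both nodes are sinks of the closed set $((B\cup E)^\downarrow\setminus E)\cup\{e\}$, so they lie in one cluster of it.

The maximal cluster of $A$ containing $x$ therefore contains $t_B$, and it also contains $\Delta_0$. By Lemma B.3, its family contains $c$. Hence $c$ is adjacent in $m(A)$, and so in $\mathfrak H$, to a node of $B_v$. This is a contradiction. ∎

We now expand the C-factors. Independence of the latent variables gives
$$\frac{Q[T]}{Q[\emptyset]}=\prod_\Delta\frac{Q[\Delta]}{Q[\emptyset]},$$
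where $\Delta$ ranges over the maximal clusters of $T$. The factor for $\Delta$ depends only on $\xi_{\mathsf{fa}(\Delta)}$. Also, $Q[\emptyset]$ is a product of functions of the parent sets of selection groups. Möbius inversion yields
$$\log Q[T]=\log Q[\emptyset]+\sum_{\text{clusters }\Delta\subseteq T}\gamma_\Delta,\qquad \gamma_\Delta=\sum_{T'\subseteq\Delta}(-1)^{|\Delta\setminus T'|}\log Q[T'].\tag{3}$$
The terms for disconnected sets vanish because $\log(Q[T]/Q[\emptyset])$ is additive over components. Each $\gamma_\Delta$ depends only on $\xi_{\mathsf{fa}(\Delta)}$.

If $B\subseteq T$ has no child in $(T\setminus B)\cup\mathcal S$, we also have
$$\int Q[T]\,d\xi_B=Q[T\setminus B].\tag{4}$$

For a union $F$ of upper blocks, define
$$\tilde q_F=\exp\sum_{\Delta:\ \mathsf{hd}(\Delta)\subseteq F}\gamma_\Delta .$$
By Lemma B.2, this factorizes over the districts of $F$ and depends only on $F\cup\mathsf{pa}(F)$.

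Call $F$ *sealed* if, for every district $K$ of $F$, no block outside $F$ both is a spouse of $K$ and contains a parent of $K$. The set $V\setminus B_0$ is sealed. Districts and ancestral subsets of a sealed set are sealed.

**Lemma C.2.** If $F$ is sealed and the block $B\subseteq F$ has no $\mathfrak H$-child in $F$, then $\int\tilde q_F\,d\xi_B=\tilde q_{F\setminus B}$.

*Proof.* Let $K$ be the district of $B$ in $F$. Let $\mathcal C$ be the family of clusters that meet $B$ and have their head in $F$. Since $B$ has no child in $F$, Lemma B.2 shows that each such head contains $B$, and so lies in $K$. Thus
$$\tilde q_F/\tilde q_{F\setminus B}=\exp\sum_{\Delta\in\mathcal C}\gamma_\Delta .$$

Put $\Omega=\bigcup\mathcal C$, so that $B\subseteq\Omega\subseteq K\cup\mathsf{pa}(K)$. Because $F$ is sealed, a cluster in $\Omega$ has its head in $K$ as soon as one of its maximal blocks lies in $K$.

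**Step 1: $\mathcal C$ contains every cluster in $\Omega$ that meets $B$.** A maximal cluster of $\Omega$ is a union of members of $\mathcal C$. Its maximal blocks lie in $K$, so it belongs to $\mathcal C$.

Any smaller cluster can be grown to a maximal one by adding single nodes. It therefore suffices to show that $\Delta\in\mathcal C$ whenever $\Delta$ is a cluster meeting $B$ and $\Delta\cup\{y\}\in\mathcal C$. This is clear if some maximal block of $\Delta$ remains maximal in $\Delta\cup\{y\}$. Otherwise all of $\Delta$ lies strictly below $y$, and $B_y\subseteq K$. By (F2), $B$ then has the child $y$ in $F$, a contradiction.

**Step 2: in $\mathfrak A$, $B$ has no child in $\Omega\setminus B$.** Suppose $u\to y$, with $u\in B$ and $y\in\Omega\setminus B$. Lemma B.2 and (F2) give a block $B'\subseteq K$ with $u\prec y\preceq B'$ and $u\in B'\cup\mathsf{pa}(B')$. So $u\in\mathsf{pa}(B')$, again a contradiction.

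By Step 1 and (3), the ratio above equals $Q[\Omega]/Q[\Omega\setminus B]$. By Step 2 and (4), it integrates to one over $\xi_B$. Finally, $\tilde q_{F\setminus B}$ does not depend on $\xi_B$. ∎

*Proof of Theorem 3.3(1).* By (3) and (4),
$$\tilde q_{V\setminus B_0}=Q[V]/Q[B_0]=p(\xi_V)/p(\xi_{B_0}).$$
By Lemma C.2 and factorization over districts, $\tilde q$ satisfies the recursion (1) on sealed sets. Condition B therefore gives $q_K=\tilde q_K$ for each district $K$ of $D\setminus B_0$.

Put $D'=D\cup(B_0\setminus X)$. By (F1) and (4), integrating the remaining variables out of $Q[V\setminus X]$ leaves $Q[D']$. For a cluster $\Delta\not\subseteq B_0$, we claim that
$$\Delta\subseteq D'\iff\mathsf{hd}(\Delta)\subseteq D\setminus B_0 .$$
The forward direction holds because $D\setminus B_0$ is a union of blocks. Conversely, Lemma B.2 gives $\Delta\subseteq D\cup\mathsf{pa}(D)\subseteq D\cup X$. For a node of $\Delta\cap X$, it would also give a cluster forbidden by Lemma C.1. Hence (3) yields
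$$Q[D']=Q[B_0\setminus X]\prod_Kq_K .$$

By (3) and (F2), both $Q[B_0]$ and $Q[B_0\setminus X]$ factorize over the connected components of $B_0$ in $\mathfrak H$. By Condition A, each component lies in $D$ or is disjoint from it. The components in $D$ contribute the same factor to both, and this factor is proportional to $p(\xi_{D\cap B_0})$.

The product of the $q_K$ depends only on $D\cup X$. So the other components integrate to a function of $\xi_X$, which disappears on normalization. By (4), the product of the $q_K$ integrates to one over $\xi_{D\setminus B_0}$. This proves (2). ∎

### C.2 The lower bound and completeness

We use two consequences of (H2) and (P4). First, a path of edges $-$ and $\to$ that starts with a directed edge can be shortened to a directed path: jump to the last node it visits in each later block. Second, under Condition A, the first node of each upper block in $D$ has a directed path to $Y$ within $D$, in every realization.

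*Proof of Theorem 3.6.* Let $C\subseteq B\cap\mathsf{pa}(v)$ be a treatment clique of size $\kappa$. The block $B$ is upper by Condition A. By (H2), we may take $v$ to be the first node of its block. Fix $x\in C$.

For each nonempty $W\subseteq C\setminus\{x\}$, take a realization whose order on $B$ begins with $W$, then $x$, then the rest of $C$. All realizations have the same separations by Lemma B.4. Delete every edge into $x$ from outside $B$, directed or bidirected, and add $x\leftrightarrow v$. The resulting graph $\mathfrak A_W$ has a bow, so the effect is not identifiable in it.

The closed sets are unchanged, because the parents of $B$ are parents of $W$. After the deletions, $x$ has no spouse, and $\{x\}\cup W$ already lies in the family of $v$. So adding $x\leftrightarrow v$ changes no moral graph. In particular, every independence is preserved.

Now suppose that a dependence $(a,b\mid Z)$ is lost, and put $A=\langle\{a,b\}\cup Z\rangle$. The nodes of $W$ keep all the outside edges that $x$ had. Hence the only moral edges that can disappear have the form $x-g$, where $g$ remains adjacent to every node of $W$.

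No edge disappears if $A$ contains a node of $C\setminus(W\cup\{x\})$, since such a node is a child of $x$ with the same outside edges. If some $w\in W$ is not in $Z$, each lost edge can be replaced by the path $x,w,g$. Therefore
$$Z\cap(C\setminus\{x\})=W .$$
So each test excludes at most one of the $2^{\kappa-1}-1$ graphs $\mathfrak A_W$. ∎

*Proof of Theorem 3.3(2).* Fail is returned directly after Algorithm 1, so all realizations agree with the final record.

**Case 1: an undirected edge joins $X$ to $D$ in a block $B$.** Some $v^*\in B\cap D$ lies in $Y$ or has a directed $\mathfrak H$-path to $Y$ avoiding $X$. Take a shortest path $x-v_1-\dots-v^*$ in $B$ from $X$ to $v^*$. It is chordless and meets $X$ only at $x$.

If $B$ is upper, take a realization in which $x$ comes first. The path becomes directed, and $x\to v_1$ is invisible by (H2). By (P3), adding $x\leftrightarrow v_1$ gives an agreeing graph with a bow.

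If $B$ is the base, add to a realization the directed edges along the path and the edge $x\leftrightarrow v_1$. All these nodes are already ancestors of $\mathcal S$, so no closed set or moral graph changes. We again obtain an agreeing graph with a bow.

**Case 2: an edge $x\to v$ from $X$ to $D$ is invisible.** Shorten a path from $x$ through $v$ to $Y$ to a directed path. This may replace $v$ by another node of its block, and the edge remains invisible by (H2).

Take a realization with $x$ first in its block, if that block is upper. A new path witnessing visibility would have to start with an edge $c\to v_1$ inside a block, where $v_1\ne x$. By (H2), $c\leftrightarrow v_2$ would then start a witnessing path in $\mathfrak H$. So the edge is still invisible, and (P3) gives an agreeing graph with a bow.

**Case 3: Condition A holds and Condition B fails.** The process for some $K$ stops at a district $F\supsetneq K$ all of whose blocks are ancestors of $K$ within $F$. Since $K$ is a district of $D\setminus B_0$, we have $F\not\subseteq D$. So $F$ contains a directed edge entering $D$ from outside, and its tail lies in $X$.

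In any realization, let $K'$ consist of the first nodes of the blocks of $K$. Let $T$ be the set of their ancestors within $F$. By (H2), $T$ meets every block of $F$ and contains that tail, and both $K'$ and $T$ are connected by bidirected edges. Now (P2) applies to $K'\subsetneq T$.

**Case 4: both conditions hold but the record is too small.** Apply Theorem 3.6. ∎

*Proof of Theorem 3.3(3) and Corollary 3.4.* Algorithm 1 is always resumed, so it makes $O(n^4)$ tests in total. Every check concerns a pair adjacent in $\mathfrak H$. An independence reported by a check is thus unexplained and changes $\preceq$. Hence there are at most $n^2$ rounds of checks.

Each round has at most $n^2+|X|2^{|X|-1}n$ checks. By chordality, each $v\in D$ has at most $n$ maximal treatment cliques among its parents, so each round also has at most $n^2+n^4 2^{\kappa-1}$ checks.

At the first round, step 2 ensures $2^{\kappa-1}\le N+O(n^4)$. Afterwards $\preceq$, the set of adjacencies and $D$ only shrink. Since Condition A held at the first round, every later treatment clique was a treatment clique then. So $\kappa$ never exceeds its value at that round.

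These arguments are unaffected by outside tests arriving between calls. ∎

### C.3 Proof of Theorem 3.7

Recall that $a\not\perp b\mid Z$ if and only if some walk from $a$ to $b$ has its colliders in $Z\cup\mathcal S$ and its other nodes outside that set. Call such a walk *open*.

Let $\varphi$ be a 3-CNF formula in variables $1,\dots,r$. For $i=0,\dots,r$, create a triple of nodes $z_i,u_i,w_i$. Here $u_i$ and $w_i$ stand for the positive and negative literal. Add the literal $u_0$ to every clause.

For clause $j$, create nodes $a_j,b_j$. Let $L_j$ be its set of literals and $Z_j$ the set of corresponding nodes $z_i$. The record states that:

- nodes from different triples are marginally independent;
- $u_i\perp w_i$ and $u_i\perp w_i\mid z_i$;
- $a_j\not\perp b_j$, while $a_j\perp b_j\mid L_j$ and $a_j\perp b_j\mid Z_j$.

The query is the effect of $w_0$ on $z_0$.

Any assignment satisfying the enlarged clauses gives an agreeing graph. Join each $z_i$ to its true literal by a bidirected edge. For each clause $j$, choose a true literal $\ell$, say in triple $i$, and add $z_i\to a_j$ and $\ell\to b_j$. Making $u_0$ true always supplies such a graph. If $\varphi$ is satisfiable, we can instead make $w_0$ true and add $w_0\to z_0$. This gives an agreeing graph with a bow.

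Conversely, take any agreeing graph. Call a literal *true* if it is marginally dependent on its $z_i$. The literals $u_i,w_i$ cannot both be true. Otherwise, joining their walks at the first visits to $z_i$ gives a walk that is open given $\emptyset$ or given $\{z_i\}$.

An open walk from $a_j$ to $b_j$ must meet both $L_j$ and $Z_j$. The segment between these two nodes is open, so they lie in the same triple. Thus every enlarged clause has a true literal.

If $\varphi$ is unsatisfiable, it follows that $u_0$ is true, and hence $w_0\perp z_0$. The two nodes then lie in different components of $m(A)$, where $A=\langle w_0,z_0\rangle$. The component of $z_0$ contributes the same factor to $Q[A]$ and $Q[A\setminus\{w_0\}]$. So the effect equals $p(\xi_{z_0})$ in every agreeing graph.

The record therefore identifies the effect if and only if $\varphi$ is unsatisfiable. ∎

### C.4 Proof of Proposition 3.8

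Let $\mathfrak A$ agree with $\mathcal R$. Following [19], form $\mathfrak A^+$ by linking each pair $u,v$ that $\mathcal R$ does not separate:

- by a new common selection child, if both are ancestors of $\mathcal S$;
- otherwise by $u\to v$, if $u\in\langle v\rangle$;
- by $u\leftrightarrow v$, if neither lies in the closure of the other.

The closed sets are unchanged. For closed $A$, the set $Z$ fails to separate $a,b$ in $m(A)$ exactly when some walk between them in $A\cup\mathcal S$ has no non-collider in $Z\cup\mathcal S$. Take such a walk in $\mathfrak A^+$, with $Z\in\mathcal Z$.

Replace each new link between $u$ and $v$ by a path of $\mathfrak A$ that is $m$-connecting given $\mathcal S$ and $(Z\cap\langle u,v\rangle)\setminus\{u,v\}$. This path exists because the latter set is in $\mathcal Z$. It lies in $\langle u,v\rangle\cup\mathcal S$, so its interior non-colliders avoid $Z$. An end at which the link has an arrowhead is a sink of $\langle u,v\rangle$, so the path has an arrowhead there too. The result is a walk of the same kind in $\mathfrak A$.

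Thus $\mathfrak A^+$ agrees with $\mathcal R$, and its inseparable pairs are those that $\mathcal R$ does not separate. By the correctness of FCI [23], its PAG is $\mathfrak P$. Every model of $\mathfrak A$ is a model of $\mathfrak A^+$, and every graph equivalent to $\mathfrak A^+$ agrees with $\mathcal R$. The record and the equivalence class therefore admit the same models. ∎

## References

1. D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
2. D. I. Bernstein, B. Saeed, C. Squires and C. Uhler. Ordering-based causal structure learning in the presence of latent variables. *AISTATS*, 2020.
3. L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.
4. T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. *UAI*, 2011.
5. T. Claassen, J. M. Mooij and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.
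6. D. Colombo, M. H. Maathuis, M. Kalisch and T. S. Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics* 40, 2012.
7. D. Entner, P. Hoyer and P. Spirtes. Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*, 2013.
8. Y. Huang and M. Valtorta. On the completeness of an identifiability algorithm for semi-Markovian models. *Annals of Mathematics and Artificial Intelligence* 54, 2008.
9. A. Hyttinen, F. Eberhardt and M. Järvisalo. Do-calculus when the true graph is unknown. *UAI*, 2015.
10. A. Jaber, J. Zhang and E. Bareinboim. Causal identification under Markov equivalence: completeness results. *ICML*, 2019.
11. M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*, 2023.
12. K. Lee, B. Ribeiro and M. Kocaoglu. Constraint-based causal discovery from a collection of conditioning sets. *UAI*, 2025.
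13. E. Perković, J. Textor, M. Kalisch and M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18, 2018.
14. T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 2003.
15. R. Y. Rohekar, Y. Gurwicz, S. Nisimov and G. Novik. A single iterative step for anytime causal discovery. arXiv:2012.07513, 2020.
16. K. Sadeghi. Faithfulness of probability distributions and graphs. *JMLR* 18, 2017.
17. K. Shiragur, J. Zhang and C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024.
18. I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *JMLR* 9, 2008.
19. P. Spirtes. An anytime algorithm for causal inference. *AISTATS*, 2001.
20. P. Spirtes, C. Meek and T. Richardson. Causal inference in the presence of latent variables and selection bias. *UAI*, 1995.
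21. R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 1984.
22. J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
23. J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.
24. J. Zhang. Causal reasoning with ancestral graphs. *JMLR* 9, 2008.
25. H. Zhao, Z. Zheng and B. Liu. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A* 48, 2005.
26. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.
27. Transporting causal effects across domains under Markov equivalence. arXiv:2612.07880, 2026.
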